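# Symmetrized Low-Rank Plans Approximate Coulomb Multimarginal Optimal Transport Uniformly in the Number of Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimarginal Optimal Transport (MOT) with Coulomb cost describes $d$ strictly correlated electrons with a prescribed density $\rho$. We show that it is approximately solved by mixtures of symmetrized product measures whose number does not depend on $d$. For every $\rho\in L^1\cap L^{4/3}(\mathbb R^3)$, some mixture of $r$ such products has exactly the density $\rho$ and a cost within $Cr^{-1/3}\int\rho^{4/3}$ of the optimum. For bounded $\rho$, the error per electron is at most $C\|\rho\|_\infty^{1/3}r^{-1/2}$. The constants are universal. For unit density on a cube, the error per electron is at least of order $r^{-2/3}$, and the unsymmetrized rank needed for a small fixed error per electron is linear in $d$. In dimension four and higher, our upper and lower bounds for bounded densities match up to logarithms.

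## 1 Introduction

In the strong-interaction limit of density functional theory, $d$ electrons with a given density $\rho$ arrange themselves so as to minimize their repulsion (Seidl, 1999). This is a Multimarginal Optimal Transport (MOT) problem with $d$ equal marginals and Coulomb cost (Buttazzo et al., 2012; Cotar et al., 2013). Its unknown is a measure on $\mathbb R^{3d}$, where $d$ is large for molecules and solids. The independent coupling is optimal to leading order in $d$ (Cotar et al., 2015). The quantity of interest is the next term, called the indirect energy, which has order $\int\rho^{4/3}$ (Lieb & Oxford, 1981; Lewin et al., 2018; Cotar & Petrache, 2019). A compressed plan is useful if its error is small at this scale.

Sparsity provides a first kind of compression. On a grid of $\ell$ sites, Friesecke & Vögler (2018) show that some optimal plan mixes at most $\ell$ symmetrized configurations. Here $\ell\ge d$, since electrons occupy distinct sites. Alfonsi et al. (2021), Ehrlacher & Nenna (2023) and De Pascale et al. (2026) replace the density constraint by finitely many moments, whose number then bounds the size of the solution. This number also grows with $d$ if the moments are to resolve the distance between electrons.

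Low rank provides a second kind. For two marginals, mixtures of a few product measures were studied by Forrow et al. (2019), Scetbon et al. (2021) and Scetbon & Cuturi (2022). Clément-Cottuz et al. (2026) extend this idea to MOT, with correlated particle systems as one motivation. Their CPMOT problem restricts the plan to nonnegative Candecomp/Parafac (CP) rank $r$. They bound its error for bounded costs and for Lipschitz costs, in the latter case at rate $r^{-1/(dm)}$ on a bounded subset of $\mathbb R^m$. Neither bound covers the Coulomb cost, and the second requires a rank exponential in $d$.

In this work, we count product measures up to a relabelling of the electrons, and show that the number needed for a given accuracy at the scale $\int\rho^{4/3}$ does not depend on $d$. To our knowledge, no such bound was known. Our contributions are the following:

- We define the symmetrized CPMOT problem, whose plans can be stored as $r$ weighted densities and $r$ partitions of space (Section 3.1).
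- In $\mathbb R^3$, we bound its error by $Cr^{-1/3}\int\rho^{4/3}$, and by $Cd\|\rho\|_\infty^{1/3}r^{-1/2}$ for bounded $\rho$. We give analogous bounds in every dimension $m\ge3$ (Section 3.2).
- We prove a lower bound of order $d\,r^{-2/m}$ for densities at most $1$ on a cube of volume $\mathcal O(d)$ (Section 3.3).
- We derive the upper bounds from a deterministic inequality, which turns any $r$ configurations into a plan with a prescribed bounded density (Section 4).

## 2 Multimarginal Optimal Transport with Coulomb Cost

### 2.1 Potentials and notations

We work in $\mathbb R^m$ with $m\ge3$, and identify a density with its measure. The symbols $C_m$ and $c_m$ denote positive constants that depend only on $m$. The Coulomb kernel is $G(x)=|x|^{2-m}$, with $G(0)=+\infty$. For nonnegative measures, we write
$$V_\mu=G*\mu,\qquad[\mu,\nu]=\int V_\mu\,\mathrm d\nu,\qquad\|\mu\|^2=[\mu,\mu],$$
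and we extend the bracket bilinearly when all terms are finite.

We use two classical facts (Armitage & Gardiner, 2001). By *Newton's theorem*, the uniform probability on the sphere of center $x$ and radius $R$ has potential $\min(G(\cdot-x),R^{2-m})$. By *Riesz's theorem*, a superharmonic function on $\mathbb R^m$ with infimum $0$ equals $V_\sigma$ for some nonnegative measure $\sigma$.

Let $\gamma_t(x)=(4\pi t)^{-m/2}e^{-|x|^2/4t}$ and $\mu_t=\gamma_t*\mu$. By homogeneity, $G=\omega\int_0^\infty\gamma_{2t}\,\mathrm dt$ for some $\omega=\omega(m)>0$. Therefore
$$[\mu,\nu]=\omega\int_0^\infty\!\!\int\mu_t(x)\nu_t(x)\,\mathrm dx\,\mathrm dt.\tag{1}$$
In particular, the bracket is positive semidefinite on differences of measures of finite energy.

### 2.2 Coulomb MOT

Let $d\ge2$ and let $\rho\ge0$ satisfy $\int\rho=d$. We always assume that
$$L(\rho):=\int\rho^{2-2/m}<\infty .$$
The Hardy–Littlewood–Sobolev inequality then gives $\|\rho\|<\infty$. Let $\Pi(\rho)$ be the set of probability measures on $(\mathbb R^m)^d$ whose $d$ marginals equal $\rho/d$. The problem reads
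$$\mathrm{MOT}(\rho)=\min_{\mathcal T\in\Pi(\rho)}\int\mathcal C\,\mathrm d\mathcal T,\qquad\mathcal C(x^{(1)},\dots,x^{(d)})=\sum_{k<l}G(x^{(k)}-x^{(l)}).\tag{2}$$
The minimum is attained because $\mathcal C$ is nonnegative and lower semicontinuous. We write
$$\Gamma(\rho)=\tfrac12\|\rho\|^2-\mathrm{MOT}(\rho)$$
for the negative of the indirect energy. The independent coupling shows that $\Gamma(\rho)\ge0$.

## 3 Symmetrized Low-Rank Multimarginal Optimal Transport

Appendix A contains the proofs.

### 3.1 Symmetrized CP decomposition

A plan has CP rank at most $r$ if it can be written
$$\mathcal T=\sum_{s=1}^rg_s\,p_s^{(1)}\otimes\cdots\otimes p_s^{(d)},$$
where $g$ is a probability vector and the factors $p_s^{(k)}$ are probability measures. Restricting Eq. (2) to such plans defines $\mathrm{CPMOT}_r(\rho)$.

Electrons are indistinguishable, so only the sum of the $d$ marginals has a physical meaning. Averaging $\mathcal T$ over permutations of the coordinates preserves this sum and the cost, and makes the marginals equal. We thus define the *symmetrized CPMOT* problem
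$$\mathrm{sCPMOT}_r(\rho)=\inf\Big\{\sum_{s=1}^rg_s\sum_{k<l}[p_s^{(k)},p_s^{(l)}]\ \Big|\ \sum_{s=1}^rg_s\sum_{k=1}^dp_s^{(k)}=\rho\Big\}.\tag{3}$$
The $d$ cyclic shifts already suffice to make the marginals equal. Hence
$$\mathrm{MOT}(\rho)\le\mathrm{CPMOT}_{rd}(\rho)\le\mathrm{sCPMOT}_r(\rho).\tag{4}$$

**Property 3.1.** *Any admissible point of Eq. (3) can be replaced by one of no larger cost in which, for each $s$, the factors $p_s^{(1)},\dots,p_s^{(d)}$ are densities carried by disjoint sets.*

**Storage and interpretation.** Each component is then described by the single density $\sum_kp_s^{(k)}$ and a partition of space. The plan is stored as $r$ weights and $2r$ functions on $\mathbb R^m$, whatever the value of $d$. Moreover, the square roots of the factors are orthonormal, and their Slater determinant has the symmetrized product as its position law. The plan thus comes from an ensemble of $r$ Slater determinants. These orbitals are only in $L^2$, and we make no claim about their kinetic energy.

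### 3.2 Approximation error

**Theorem 3.2 (Approximation error).** *For every $m\ge3$, $d\ge2$, $r\ge1$ and every density $\rho$ of mass $d$ with $L(\rho)<\infty$,*
$$0\le\mathrm{sCPMOT}_r(\rho)-\mathrm{MOT}(\rho)\le C_m\,r^{-1/m}\int\rho^{2-2/m}.$$

The case $r=1$ follows from the Lieb–Oxford inequality $\Gamma\le C_mL$. The theorem says that raising the rank sends the constant to zero, uniformly over all densities and all numbers of electrons.

This is the relevant scale. If $m=3$ and $a$ is a continuous, compactly supported probability density, then $\Gamma(da)/L(da)$ tends to a positive universal constant as $d\to\infty$ (Lewin et al., 2018; Cotar & Petrache, 2019). In this limit, $r$ products capture a fraction $1-\mathcal O(r^{-1/3})$ of the indirect energy.

**Theorem 3.3 (Approximation error with bounded density).** *For every $m\ge3$, $d\ge2$, $r\ge2$ and every bounded density $\rho$ of mass $d$,*
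$$\frac{\mathrm{sCPMOT}_r(\rho)-\mathrm{MOT}(\rho)}{d}\le C_m\|\rho\|_\infty^{1-2/m}\times\begin{cases}r^{-1/2}&m=3,\\ r^{-1/2}(\log r)^{3/2}&m=4,\\ (\log r/r)^{2/m}&m\ge5.\end{cases}$$

Neither theorem requires smoothness, a lower bound on $\rho$, or any condition on its support.

### 3.3 Lower bound

Replacing $\rho(x)$ by $\lambda^m\rho(\lambda x)$ multiplies all costs by $\lambda^{m-2}$. For a bounded density, $\rho\le1$ is therefore a choice of unit.

**Theorem 3.4 (Lower bound).** *Let $m\ge3$, $d\ge2$ and $\Lambda\ge1$. Let $\rho\le1$ have mass $d$ and be supported in a cube of volume $\Lambda d$. There is $c=c(m,\Lambda)>0$ such that, for all $n,r\ge1$,*
$$\mathrm{CPMOT}_n(\rho)-\mathrm{MOT}(\rho)\ge c\,d\,\min(1,d/n)^{2/m},$$
$$\mathrm{sCPMOT}_r(\rho)-\mathrm{MOT}(\rho)\ge c\,d\,r^{-2/m}.$$

Theorem 3.3 is thus sharp up to logarithms when $m\ge4$. For $m=3$, combining both theorems with Eq. (4) determines the dependence of the rank on $d$.

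**Corollary 3.5.** *Let $\rho$ be the indicator function of a cube of volume $d\ge2$ in $\mathbb R^3$. There are universal $c,C,\eta_0>0$ with the following property. For $0<\eta\le\eta_0$, the smallest symmetrized rank with error at most $\eta$ per electron lies between $c\eta^{-3/2}$ and $C\eta^{-2}$. The smallest such CP rank lies between $cd\eta^{-3/2}$ and $Cd\eta^{-2}$.*

## 4 Using the Structure of the Coulomb Cost

In this section, $\rho$ is bounded unless stated otherwise. Then $V_\rho$ is bounded and continuous, and vanishes at infinity. We are given $r$ configurations $\mathbf x_s=(x_s^{(1)},\dots,x_s^{(d)})$, with empirical density
$$\hat\rho=\frac1r\sum_{s=1}^r\sum_{k=1}^d\delta_{x_s^{(k)}}.$$
We want to replace each point by a factor so that $\hat\rho$ becomes exactly $\rho$. A Lipschitz estimate cannot control the resulting cost, because $\nabla G$ is singular at the origin and not integrable at infinity. We use the superharmonicity of $G$ instead.

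### 4.1 Sweeping and dilution

**Sweeping.** Let $\mathcal A(x)$ be the convex set of pairs $(p,\tau)$, with $p$ a probability measure and $\tau\ge0$, such that
$$V_p\le G(\cdot-x)+\tau\quad\text{on }\mathbb R^m.$$
The case $\tau=0$ is classical balayage. A positive $\tau$ lets mass leave at infinity and come back. The *price* of such a move is
$$w(x,p,\tau)=\int\big(G(\cdot-x)+\tau-V_p\big)\rho=V_\rho(x)+\tau d-[p,\rho]\ \ge0.$$
If $(p,\tau)\in\mathcal A(x)$ and $(p',\tau')\in\mathcal A(x')$, then
$$[p,p']\le V_{p'}(x)+\tau\le G(x-x')+\tau+\tau',\tag{5}$$
however close $x$ and $x'$ are. For $\varepsilon>0$, define
$$B_\varepsilon(\hat\rho)=\sup_\sigma\Big\{[\sigma-\rho,\rho-\hat\rho]-\varepsilon\|\sigma-\rho\|^2\Big\},\tag{6}$$
where $\sigma$ ranges over nonnegative measures of mass at most $d$ with bounded potential. We have $0\le B_\varepsilon(\hat\rho)\le2d\|V_\rho\|_\infty$.

**Property 4.1.** *There are moves $(p_s^{(k)},\tau_s^{(k)})\in\mathcal A(x_s^{(k)})$ such that*
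$$\frac1r\sum_{s,k}p_s^{(k)}\le(1+\varepsilon)\rho,\qquad\frac1r\sum_{s,k}w(x_s^{(k)},p_s^{(k)},\tau_s^{(k)})\le B_\varepsilon(\hat\rho).$$

**Dilution.** A common background removes the excess density.

**Property 4.2.** *Let $\rho$ be possibly unbounded, $\varepsilon\ge0$ and $\theta=1/(1+\varepsilon)$. Suppose that a mixture of $r$ products has cost $\mathcal E$ and total density $\nu=\sum_{s,k}g_sp_s^{(k)}\le(1+\varepsilon)\rho$. Then the factors $\theta p_s^{(k)}+(\rho-\theta\nu)/d$ are admissible in Eq. (3), and*
$$\mathrm{sCPMOT}_r(\rho)-\tfrac12\|\rho\|^2\le\theta^2\big(\mathcal E-\tfrac12\|\nu\|^2\big).$$

### 4.2 Optimality gap of the construction

Let $H(\mathbf x)=\mathcal C(\mathbf x)-\sum_kV_\rho(x^{(k)})+\frac12\|\rho\|^2$ be the energy of a configuration in the neutralizing background $\rho$.

**Theorem 4.3.** *For every bounded $\rho$, every $\varepsilon>0$ and any configurations $\mathbf x_1,\dots,\mathbf x_r$,*
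$$\mathrm{sCPMOT}_r(\rho)-\tfrac12\|\rho\|^2\le\frac1{(1+\varepsilon)^2}\Big(\frac1r\sum_{s=1}^rH(\mathbf x_s)+B_\varepsilon(\hat\rho)\Big).$$

**Sampling.** Draw the configurations independently from an optimal plan, so that $\mathbb EH(\mathbf x_s)=-\Gamma(\rho)$. Since $1-(1+\varepsilon)^{-2}\le2\varepsilon$, every integrable random variable $\widetilde B\ge B_\varepsilon(\hat\rho)$ satisfies
$$\mathrm{sCPMOT}_r(\rho)-\mathrm{MOT}(\rho)\le2\varepsilon\,\Gamma(\rho)+\mathbb E\widetilde B.\tag{7}$$

The slack $\varepsilon$ is what makes the result uniform in $d$. With $\varepsilon=0$, the measure $\sigma$ in Eq. (6) could put all its mass at the largest fluctuation of the potential in the whole system. The quadratic penalty replaces this maximum by an average.

**Origin of the tools.** Sampling from an optimizer is Maurey's empirical method (Pisier, 1981). Sweeping below a given density is partial balayage (Gustafsson & Sakai, 1994), and our duality argument follows the pattern of Strassen (1965) and Rost (1971). To estimate Eq. (6), we use the smeared charges and maximal functions of Onsager (1939), Lieb (1979) and Lieb & Oxford (1981). We also use a decomposition into scales in the spirit of Fefferman & de la Llave (1986).

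## 5 Conclusion

At the scale $\int\rho^{2-2/m}$ of the indirect energy, the symmetrized rank needed for Coulomb MOT is bounded in terms of the accuracy and the dimension alone. For bounded densities, we found the optimal exponent in every dimension $m\ge4$. In dimension three it lies between $1/2$ and $2/3$, and we have not closed this gap. We also do not claim that the exponent of Theorem 3.2 is optimal.

The construction starts from samples of an optimal plan. It shows that the low-rank model contains accurate plans, but it does not provide an efficient solver for Eq. (3).

## References

- A. Alfonsi, R. Coyaud, V. Ehrlacher, D. Lombardi. Approximation of optimal transport problems with marginal moments constraints. *Math. Comp.*, 2021.
- D. Armitage, S. Gardiner. *Classical Potential Theory*. Springer, 2001.
- G. Buttazzo, L. De Pascale, P. Gori-Giorgi. Optimal-transport formulation of electronic density-functional theory. *Phys. Rev. A*, 2012.
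- J. Clément-Cottuz, G. Gasso, M. Bérar. Low-rank tensor representations for efficient multimarginal optimal transport. arXiv:2611.30376, 2026.
- C. Cotar, G. Friesecke, C. Klüppelberg. Density functional theory and optimal transportation with Coulomb cost. *Comm. Pure Appl. Math.*, 2013.
- C. Cotar, G. Friesecke, B. Pass. Infinite-body optimal transport with Coulomb cost. *Calc. Var. PDE*, 2015.
- C. Cotar, M. Petrache. Next-order asymptotic expansion for $N$-marginal optimal transport with Coulomb and Riesz costs. *Adv. Math.*, 2019.
- L. De Pascale, L. Nenna, I. Pinheiro. Moment approximations in optimal transport: geometric estimates and a semiclassical limit. arXiv:2611.24688, 2026.
- V. Ehrlacher, L. Nenna. A sparse approximation of the Lieb functional with moment constraints. arXiv:2306.00806, 2023.
- C. Fefferman, R. de la Llave. Relativistic stability of matter I. *Rev. Mat. Iberoam.*, 1986.
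- A. Forrow, J.-C. Hütter, M. Nitzan, P. Rigollet, G. Schiebinger, J. Weed. Statistical optimal transport via factored couplings. *AISTATS*, 2019.
- G. Friesecke, D. Vögler. Breaking the curse of dimension in multi-marginal Kantorovich optimal transport on finite state spaces. *SIAM J. Math. Anal.*, 2018.
- B. Gustafsson, M. Sakai. Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. *Nonlinear Anal.*, 1994.
- M. Lewin, E. Lieb, R. Seiringer. Statistical mechanics of the uniform electron gas. *J. Éc. polytech. Math.*, 2018.
- E. Lieb. A lower bound for Coulomb energies. *Phys. Lett. A*, 1979.
- E. Lieb, S. Oxford. Improved lower bound on the indirect Coulomb energy. *Int. J. Quantum Chem.*, 1981.
- W. Littman. Fourier transforms of surface-carried measures and differentiability of surface averages. *Bull. AMS*, 1963.
- A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 2003.
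- L. Onsager. Electrostatic interaction of molecules. *J. Phys. Chem.*, 1939.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- H. Rost. The stopping distributions of a Markov process. *Invent. Math.*, 1971.
- M. Scetbon, M. Cuturi. Low-rank optimal transport: approximation, statistics and debiasing. *NeurIPS*, 2022.
- M. Scetbon, M. Cuturi, G. Peyré. Low-rank Sinkhorn factorization. *ICML*, 2021.
- M. Seidl. Strong-interaction limit of density-functional theory. *Phys. Rev. A*, 1999.
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

## Appendix A. Proof details

### A.1 Proof of Property 3.1

Discard the components of weight zero. Fix $s$ and let $\nu=\sum_kp_s^{(k)}\le\rho/g_s$. Consider the convex, weak-$*$ compact set
$$\Theta=\Big\{(\theta_k)_{k}\in L^\infty(\nu)^d\ \Big|\ \theta_k\ge0,\ \textstyle\sum_k\theta_k=1,\ \int\theta_k\,\mathrm d\nu=1\Big\}.$$
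The factors $\theta_k\nu$ have cost $\frac12\|\nu\|^2-\frac12\sum_k\|\theta_k\nu\|^2$, which is concave. It is also weak-$*$ continuous on $\Theta$, because $G(x-y)$ is a limit in $L^1(\nu\otimes\nu)$ of finite sums of product functions. By Bauer's principle, its minimum is attained at an extreme point.

Suppose that $\min(\theta_k,\theta_l)\ge\eta>0$ on a set of positive $\nu$-measure, with $k\ne l$. Split this set into parts $E,E'$ of equal measure. We can add $\pm\eta(1_E-1_{E'})$ to $\theta_k$ and subtract it from $\theta_l$ without leaving $\Theta$. Extreme points therefore consist of indicator functions of disjoint sets. ∎

### A.2 Proof of Property 4.1

Write $B=B_\varepsilon(\hat\rho)$, and index the $rd$ points by $j$.

**Step 1: separation.** Equip finite signed measures with the topology of duality with bounded continuous functions. Let $\mathcal K$ be the convex set of pairs $(\nu,t)$ such that, for some moves $(p_j,\tau_j)\in\mathcal A(x_j)$,
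$$\nu=\frac1r\sum_jp_j,\qquad t\ge\frac1r\sum_jw(x_j,p_j,\tau_j).$$
We check that $\mathcal K$ is closed. The cone of nonnegative measures is closed and metrizable, so it suffices to consider a convergent sequence in $\mathcal K$. Along it, the measures $p_j\le r\nu$ are tight and the numbers $\tau_j\le(rt+\|V_\rho\|_\infty)/d$ are bounded. Pass to convergent subsequences. The constraints defining $\mathcal A(x_j)$ persist because $p\mapsto V_p(y)$ is lower semicontinuous. The prices converge because $V_\rho$ is bounded and continuous.

Suppose that the property fails. Then $\mathcal K$ is disjoint from the compact convex set $\{0\le\nu\le(1+\varepsilon)\rho\}\times\{B\}$. By the Hahn–Banach theorem, there are a bounded continuous $f$ and a real $\alpha$ such that
$$\inf_{(\nu,t)\in\mathcal K}\Big(\int f\,\mathrm d\nu+\alpha t\Big)>(1+\varepsilon)\int f_+\rho+\alpha B.$$
Since $t$ is unbounded above on $\mathcal K$, we have $\alpha\ge0$. Since $t\ge0$ on $\mathcal K$, the strict inequality survives a small increase of $\alpha$. We may thus normalize $\alpha=1$, and also replace $f$ by $f_+$. This gives
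$$\int\psi\,\mathrm d\hat\rho>(1+\varepsilon)\int f\rho+B,\qquad\psi(x):=\inf_{(p,\tau)\in\mathcal A(x)}\Big(\int f\,\mathrm dp+w(x,p,\tau)\Big).\tag{8}$$
Prices are nonnegative and $(\delta_x,0)$ has price zero, so $0\le\psi\le f$.

**Step 2: the form of $\psi$.** The bounded function $h=\psi-V_\rho$ satisfies
$$h(x)=\inf_{(p,\tau)\in\mathcal A(0)}\Big(\int(f-V_\rho)(x+y)\,\mathrm dp(y)+\tau d\Big).$$
It is an infimum of continuous functions, hence upper semicontinuous. By the Lindelöf property, a countable subfamily has the same infimum. For $\eta>0$, choosing the first $\eta$-optimal member of this subfamily gives a Borel selection $(p_y,\tau_y)\in\mathcal A(y)$, with $\tau_y$ bounded.

If $(p,\tau)\in\mathcal A(x)$, then $\big(\int p_y\,\mathrm dp(y),\ \tau+\int\tau_y\,\mathrm dp(y)\big)$ also belongs to $\mathcal A(x)$. Using this move and letting $\eta\to0$ yields
$$h(x)\le\int h\,\mathrm dp+\tau d\qquad\text{for all }(p,\tau)\in\mathcal A(x).\tag{9}$$

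By Newton's theorem, we may take $\tau=0$ and $p$ uniform on any sphere centered at $x$. Thus $h$ is subharmonic. By Riesz's theorem, $h=c-V_\sigma$, where $c=\sup h$, $\sigma\ge0$ and $V_\sigma$ is bounded.

Next, let $p$ be uniform on the sphere of radius $R$ about the origin. Then $(p,R^{2-m})\in\mathcal A(x)$ for every $x$. Taking the supremum over $x$ in Eq. (9) gives $[\sigma,p]\le R^{2-m}d$. Since $V_p=R^{2-m}$ inside the sphere, letting $R\to\infty$ shows that $\sigma(\mathbb R^m)\le d$. So $\sigma$ is admissible in Eq. (6), and
$$\psi=c+V_\rho-V_\sigma.$$
Moreover, $c\ge0$, because $0\le\psi\le c+V_\rho$ and $V_\rho$ vanishes at infinity.

**Step 3: an energy bound.** Using $\psi\ge0$ and $c\ge0$, we obtain
$$\|\sigma-\rho\|^2=\int(\psi-c)\,\mathrm d(\rho-\sigma)=\int\psi\rho-\int\psi\,\mathrm d\sigma-c\big(d-\sigma(\mathbb R^m)\big)\le\int\psi\rho.$$
The measures $\hat\rho$ and $\rho$ have equal mass, and $f\ge\psi$. Hence Eq. (8) implies
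$$B<\int\psi\,\mathrm d(\hat\rho-\rho)-\varepsilon\int\psi\rho\le[\sigma-\rho,\rho-\hat\rho]-\varepsilon\|\sigma-\rho\|^2\le B,$$
which is a contradiction. ∎

### A.3 Proof of Property 4.2

The measure $b=(\rho-\theta\nu)/d$ is nonnegative and has mass $1-\theta$. The new factors are therefore probability measures, and their total density is $\rho$. Their cost is
$$\theta^2\mathcal E+(d-1)\theta[\nu,b]+\tfrac{d(d-1)}2\|b\|^2\le\theta^2\mathcal E+[\theta\nu,\rho-\theta\nu]+\tfrac12\|\rho-\theta\nu\|^2.$$
The right side equals $\theta^2\mathcal E+\frac12\|\rho\|^2-\frac{\theta^2}2\|\nu\|^2$. ∎

### A.4 Proof of Theorem 4.3

Take the factors of Property 4.1 with weights $1/r$. Let $\nu$ be their total density and $\mathcal E$ their cost. By Eq. (5),
$$\mathcal E\le\frac1r\sum_s\mathcal C(\mathbf x_s)+\frac{d}r\sum_{s,k}\tau_s^{(k)}.$$
Using $\|\nu-\rho\|^2\ge0$ and then the definitions of $H$ and $w$, we get
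$$\mathcal E-\tfrac12\|\nu\|^2\le\mathcal E-[\nu,\rho]+\tfrac12\|\rho\|^2\le\frac1r\sum_sH(\mathbf x_s)+\frac1r\sum_{s,k}w(x_s^{(k)},p_s^{(k)},\tau_s^{(k)}).$$
The last term is at most $B_\varepsilon(\hat\rho)$, and Property 4.2 concludes the proof. ∎

### A.5 Proof of Theorem 3.2

Here and in Section A.6, $(X^{(1)},\dots,X^{(d)})$ follows an optimal plan and $\mu=\sum_k\delta_{X^{(k)}}$. Thus $\mathbb E\mu=\rho$, and $\hat\rho$ is the average of $r$ independent copies of $\mu$. We write $L=L(\rho)$ and $\Gamma=\Gamma(\rho)$.

**Step 1: smearing.** Assume first that $\rho$ is bounded. Where $\rho(x)>0$, let $\beta_x$ be uniform on the sphere of center $x$ and radius $R(x)=(r\rho(x))^{-1/m}$. For a nonnegative measure $\nu$ carried by $\{\rho>0\}$, put $\nu^\flat=\int\beta_x\,\mathrm d\nu(x)$. Newton's theorem gives $V_{\nu^\flat}\le V_\nu$.

Let $M\rho$ be the Hardy–Littlewood maximal function. Summing over dyadic shells gives $\int_{|y-x|\le R}G(x-y)\rho(y)\,\mathrm dy\le C_mR^2M\rho(x)$. Therefore
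$$A:=[\rho,\rho-\rho^\flat]\le C_mr^{-2/m}\int\rho^{1-2/m}M\rho\le C_mr^{-2/m}L,$$
by Hölder's inequality and the maximal inequality in $L^{2-2/m}$. We also have
$$\|\rho-\rho^\flat\|^2=A-[\rho^\flat,\rho-\rho^\flat]\le A,\qquad\|\rho^\flat\|^2\ge\|\rho\|^2-2A.$$

**Step 2: variance.** Newton's theorem gives $[\beta_x,\beta_y]\le G(x-y)$ and $\|\beta_x\|^2=R(x)^{2-m}$. Hence $\mathbb E\|\mu^\flat\|^2\le2\,\mathrm{MOT}(\rho)+r^{1-2/m}L$, and
$$0\le\mathbb E\|\mu^\flat-\rho^\flat\|^2\le-2\Gamma+r^{1-2/m}L+2A.$$
For $r=1$, this recovers the Lieb–Oxford bound $\Gamma\le C_mL$. For general $r$, independence and $\Gamma\ge0$ give
$$\mathbb E\|\rho-\hat\rho^\flat\|^2=\|\rho-\rho^\flat\|^2+\tfrac1r\,\mathbb E\|\mu^\flat-\rho^\flat\|^2\le C_mr^{-2/m}L.$$

**Step 3: the bound.** For $\sigma\ge0$, we have $[\sigma,\hat\rho^\flat-\hat\rho]\le0$. Consequently,
$$[\sigma-\rho,\rho-\hat\rho]\le[\sigma-\rho,\rho-\hat\rho^\flat]+[\rho,\hat\rho-\hat\rho^\flat].$$
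Young's inequality then yields
$$B_\varepsilon(\hat\rho)\le\widetilde B:=\frac1{4\varepsilon}\|\rho-\hat\rho^\flat\|^2+[\rho,\hat\rho-\hat\rho^\flat].$$
The last term has mean $A$. By Eq. (7), the error is at most $C_mL\,(\varepsilon+r^{-2/m}/\varepsilon+r^{-2/m})$. Choosing $\varepsilon=r^{-1/m}$ proves the theorem for bounded $\rho$.

**Step 4: unbounded densities.** Let $\rho^{(n)}=(1+\varepsilon_n)\min(\rho,n)$, with $\varepsilon_n\ge0$ chosen to make the mass equal to $d$. Then $\varepsilon_n\to0$, $\|\rho^{(n)}\|\to\|\rho\|$ and $L(\rho^{(n)})\to L$. Property 4.2 gives
$$\mathrm{sCPMOT}_r(\rho)\le\liminf_n\mathrm{sCPMOT}_r(\rho^{(n)}).$$

It remains to show that $\limsup_n\mathrm{MOT}(\rho^{(n)})\le\mathrm{MOT}(\rho)$. Keep each $X^{(k)}$ with probability $\min(1,n/\rho(X^{(k)}))$, and otherwise redraw it independently from $\rho^{(n)}/d$. The resulting plan belongs to $\Pi(\rho^{(n)})$. The expected number of redrawn points is $\int(\rho-n)_+$, and $\|V_{\rho^{(n)}}\|_\infty=\mathcal O(n^{1-2/m})$. The cost thus increases by at most
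$$\|V_{\rho^{(n)}}\|_\infty\int(\rho-n)_+=\mathcal O\Big(\int_{\{\rho>n\}}\rho^{2-2/m}\Big),$$
which tends to zero. ∎

### A.6 Proof of Theorem 3.3

By scaling, assume that $\|\rho\|_\infty=1$. Then $\rho_t\le1$ and $\int\rho_t^2\le d$. In double integrals below, the outer variable is $t$ and the inner variable is $x$.

**Step 1: the energy budget.** Write $\mathbb E\mu_t(x)^2=q_t(x)+b_t(x)$, where
$$q_t(x)=\mathbb E\sum_{k\ne l}\gamma_t(x-X^{(k)})\gamma_t(x-X^{(l)}),\qquad b_t=\gamma_t^2*\rho.$$
Since $\int\gamma_t^2=(8\pi t)^{-m/2}$, we have $b_t\le t^{-m/2}$ and $\int b_t\le t^{-m/2}d$. Set
$$Q=\int_0^1\!\!\int q_t,\qquad W=\int_1^\infty\!\!\int\mathrm{Var}(\mu_t).$$
By Eq. (1), $2\Gamma/\omega=\int_0^\infty\!\int(\rho_t^2-q_t)$. As $\mathrm{Var}(\mu_t)=q_t+b_t-\rho_t^2$, we obtain
$$Q+W+\frac{2\Gamma}\omega=\int_0^1\!\!\int\rho_t^2+\int_1^\infty\!\!\int b_t\le3d.\tag{10}$$
All three terms on the left are nonnegative.

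**Step 2: eliminating $\sigma$.** Let $Z_t=\rho_t-\hat\rho_t$. For $0<t\le1$, define
$$\alpha_t=\min\Bigg(1,\sqrt{\frac{2m\log(1/t)}{r\,t^{m/2}}}\Bigg),\qquad Y_t=(Z_t-\alpha_t)_+.$$
Let $\sigma$ be admissible in Eq. (6), and put $u_t=\sigma_t-\rho_t$. By Eq. (1), the expression being maximized is $\omega\int_0^\infty\!\int(u_tZ_t-\varepsilon u_t^2)$. This integral converges absolutely because $V_\sigma$ and $V_\rho$ are bounded.

For $t>1$, the integrand is at most $Z_t^2/(4\varepsilon)$. For $t\le1$, positivity of $\sigma_t$ gives $\sigma_tZ_t\le\alpha_t\sigma_t+u_tY_t+\rho_tY_t$. Two applications of Young's inequality then yield
$$u_tZ_t-\varepsilon u_t^2\le\alpha_t\sigma_t+\varepsilon\rho_t^2+\frac{Y_t^2}{2\varepsilon}-\rho_tZ_t.$$
Put $I=\int_0^1\alpha_t\,\mathrm dt$. Since $\int\sigma_t\le d$, we have $B_\varepsilon(\hat\rho)\le\widetilde B$, where
$$\frac{\widetilde B}\omega=(I+\varepsilon)d+\frac1{2\varepsilon}\int_0^1\!\!\int Y_t^2+\frac1{4\varepsilon}\int_1^\infty\!\!\int Z_t^2-\int_0^1\!\!\int\rho_tZ_t.\tag{11}$$
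The last term has mean zero, and $\mathbb E\int_1^\infty\!\int Z_t^2=W/r$.

**Step 3: a one-sided tail bound.** Fix $x$ and $t\le1$, and let $v=q_t+b_t$. Since $\mu_t(x)\ge0$, we have $\mathbb Ee^{-\lambda\mu_t}\le e^{-\lambda\rho_t+\lambda^2v/2}$ for $\lambda\ge0$. Chernoff's method gives $\mathbb P(Z_t\ge z)\le e^{-rz^2/(2v)}$ for $z\ge0$ (Maurer, 2003). Therefore
$$\mathbb EY_t^2=\int_0^\infty2z\,\mathbb P(Z_t>\alpha_t+z)\,\mathrm dz\le\frac{2v}r\,e^{-r\alpha_t^2/(2v)}.$$
There are three cases.

- If $\alpha_t=1$, then $Y_t=0$, because $Z_t\le\rho_t\le1$.
- If $q_t\ge b_t$, then $\mathbb EY_t^2\le4q_t/r$.
- Otherwise $v\le2b_t\le2t^{-m/2}$, and the choice of $\alpha_t$ gives $\mathbb EY_t^2\le4b_tt^{m/2}/r$.

It follows that $\mathbb E\int_0^1\!\int Y_t^2\le4(Q+d)/r$.

**Step 4: conclusion.** Combining Eqs. (7), (10) and (11), with $\varepsilon=r^{-1/2}$, gives
$$\mathrm{sCPMOT}_r(\rho)-\mathrm{MOT}(\rho)\le\omega d\Big(I+4\varepsilon+\frac8{\varepsilon r}\Big)=\omega d\,\big(I+12r^{-1/2}\big).$$
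For $m=3$, the function $t^{-3/4}\sqrt{\log(1/t)}$ is integrable on $(0,1)$, so $I\le Cr^{-1/2}$. For $m\ge4$, split the integral at $t_0=(\log r/r)^{2/m}$ to get
$$I\le t_0+C_m\sqrt{\frac{\log r}r}\int_{t_0}^1t^{-m/4}\,\mathrm dt.$$
This is $\mathcal O(r^{-1/2}(\log r)^{3/2})$ for $m=4$, and $\mathcal O(t_0)$ for $m\ge5$. ∎

### A.7 Proof of Theorem 3.4

We show that a product of bounded densities can be improved by correlating neighboring electrons. Define
$$J(x,x';y,y')=G(x-y)+G(x'-y')-G(x-y')-G(x'-y).$$

**Lemma A.1.** *Let $p,q\le K$ be probability densities supported in a common set of diameter at most $R$. If $X,X'\sim p$ and $Y,Y'\sim q$ are independent, then*
$$\mathbb E|J(X,X';Y,Y')|\ge c_mR^{-m}K^{-2/m}.$$

*Proof.* Choose a smooth $\chi\ge0$ supported in $\{1/2\le|z|\le2\}$ such that $\sum_{j\ge0}\chi(2^jz)=1$ for $0<|z|\le1$.

The Hessian of $G$ has eigenvalues $(m-1)(m-2)|z|^{-m}$ and $-(m-2)|z|^{-m}$, so the graph of $G$ has nonzero Gaussian curvature. The Fourier transform of a smooth, compactly supported density on such a hypersurface of $\mathbb R^{m+1}$ is $\mathcal O(|\zeta|^{-m/2})$ (Littman, 1963). Thus, for $\lambda>0$,
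$$\sup_\xi\Big|\int e^{i\lambda G(z)-i\xi\cdot z}\chi(z)\,\mathrm dz\Big|\le C_m\lambda^{-m/2}.$$
By scaling, the Fourier transform of $e^{i\lambda G(z)}\chi(z/\ell)$ is bounded by $C_m(\ell^m/\lambda)^{m/2}$. Sum over $\ell=2^{-j}R$ and apply Plancherel's theorem. For $f_1,f_2\in L^2$ supported in the given set, this gives
$$\Big|\iint e^{i\lambda G(x-y)}f_1(x)f_2(y)\,\mathrm dx\,\mathrm dy\Big|\le C_m(R^m/\lambda)^{m/2}\|f_1\|_{L^2}\|f_2\|_{L^2}.$$

Given $X'$ and $Y'$, the conditional mean of $e^{i\lambda J}$ is an integral of this form, with $|f_1|=p$ and $|f_2|=q$. Hence $|\mathbb Ee^{i\lambda J}|\le C_mK(R^m/\lambda)^{m/2}$. This bound equals $1/2$ for $\lambda=R^m(2C_mK)^{2/m}$. For that choice, $\lambda\,\mathbb E|J|\ge|1-\mathbb Ee^{i\lambda J}|\ge1/2$. ∎

**Lemma A.2.** *Let $K\ge1$, and let $p_1,\dots,p_d\le K$ be probability densities on a cube of volume $\Lambda d$. They admit a coupling of cost at most*
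$$\sum_{k<l}[p_k,p_l]-c(m,\Lambda)\,d\,K^{-2/m}.$$

*Proof.* Let $X$ and $X'$ be independent with law $p_1\otimes\cdots\otimes p_d$. Put $J_{kl}=J(X_k,X'_k;X_l,X'_l)$. Let $S_{kl}$ be the sum of the same four terms with plus signs, so that $\mathbb ES_{kl}=4[p_k,p_l]$.

Given signs $\xi\in\{\pm1\}^d$, exchange $X_k$ and $X'_k$ whenever $\xi_k=-1$. Then select one of the two configurations with a fair coin. The $k$-th point of the result has law $p_k$, even if $\xi$ depends on $(X,X')$. Averaged over the coin, the cost is $\frac14\sum_{k<l}(S_{kl}+\xi_k\xi_lJ_{kl})$.

Let $\mathcal M$ be a family of disjoint pairs of indices, possibly depending on $(X,X')$. Draw $\xi$ uniformly subject to $\xi_k\xi_lJ_{kl}=-|J_{kl}|$ on $\mathcal M$. All other products $\xi_k\xi_l$ have conditional mean zero. We obtain a coupling of cost
$$\sum_{k<l}[p_k,p_l]-\frac14\,\mathbb E\sum_{\{k,l\}\in\mathcal M}|J_{kl}|.\tag{12}$$

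To choose $\mathcal M$, divide the cube into at most $\max(1,d/8)$ cells of diameter at most $R=R(m,\Lambda)$. Any collection of points can be paired within cells, leaving at most one point per cell unpaired. Call $k$ *localized* if $\mathbb P(|X_k-X'_k|\le5R)\ge1/2$. In that case, some ball of radius $5R$, with center $z_k$ in the cube, has $p_k$-mass at least $1/2$.

*Case 1: at least $d/2$ indices are localized.* This includes $d<8$, where there is a single cell and every index is localized. Pairing the centers $z_k$ within cells gives at least $d/8$ pairs. For each pair, all four points lie in their respective balls with probability at least $1/16$. Conditionally on this event, they are independent, with densities at most $2K$ on a set of diameter at most $11R$. Lemma A.1 gives $\mathbb E|J_{kl}|\ge c(m,\Lambda)K^{-2/m}$.

*Case 2: fewer than $d/2$ indices are localized.* Then $d\ge8$, and the random set $\{k:|X_k-X'_k|>5R\}$ has expected size at least $d/4$. Pairing its points $X_k$ within cells gives at least $d/16$ pairs in expectation. For each pair, $|X_k-X_l|\le R$, while $|X_k-X'_l|$ and $|X'_k-X_l|$ are at least $4R$. Hence
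$$J_{kl}\ge R^{2-m}-2(4R)^{2-m}\ge\tfrac12R^{2-m}.$$

Since $K\ge1$, Eq. (12) proves the lemma in both cases. ∎

*Proof of Theorem 3.4.* Consider a plan in $\Pi(\rho)$ of CP rank at most $n$. The marginal constraints give $g_sp_s^{(k)}\le\rho/d\le1/d$. The components with $g_s\ge1/(2n)$ carry at least half of the weight, and their factors are bounded by $K=\max(1,2n/d)$.

Replace each of these components by the coupling of Lemma A.2. The marginals do not change, and the cost falls by at least $\frac12c(m,\Lambda)\,dK^{-2/m}$. The new cost is still at least $\mathrm{MOT}(\rho)$, which proves the first inequality. The second follows from Eq. (4) with $n=rd$. ∎
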